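# Blockage relations and the complexity of answer set programming: a trichotomy for hereditary classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rule dependency graph of a propositional normal logic program has two kinds of edges, one for support and one for blockage. We ask which blockage relations make answer sets easy to compute whatever the support relation is. We answer this for every class of blockage relations that is closed under induced subgraphs. Two parameters decide the matter: the size $\mu$ of a largest induced matching, and the size $\delta$ of a largest one that stays clear, in a precise sense, of some loop or one-way edge. If $\mu$ is bounded, all answer sets can be computed in polynomial time. If only $\delta$ is bounded, brave reasoning is NP-hard, yet existence of answer sets is decidable in polynomial time and they can be listed with polynomial delay. Otherwise, the class includes one of seven explicit families and existence is NP-hard. One algorithm covers both tractable cases, and its exponent is optimal up to a constant factor under the exponential time hypothesis. Finally, the maximum number of answer sets in any such class, measured against the number of rules involved in blockage, has growth rate $1$, $\sqrt2$, or $\sqrt[3]3$.

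**Keywords:** answer set programming, rule dependency graph, computational complexity, enumeration, induced matching

## 1 Introduction

Many tractable fragments of answer set programming are described by graphs. Stratification restricts the cycles of a dependency graph, and width measures restrict its separators. Conditions of this kind constrain the positive and the negative dependencies of a program together.

The rule dependency graphs of Konczak, Linke, and Schaub (2006) allow the two to be separated. Their vertices are rules. A 0-edge says that one rule supplies a positive body atom of another, and a 1-edge says that one rule blocks another. Konczak et al. characterize answer sets by a recursive condition on the 0-edges and a local condition on the 1-edges. This division suggests a question that does not seem to have been studied: *which blockage relations guarantee tractability on their own, when support is arbitrary?*

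We call the graph formed by the 1-edges the *skeleton* of a program, and we classify all classes of skeletons that are closed under induced subgraphs. There are three cases (Theorem 5.3). In the first, programs have polynomially many answer sets, and all of them are easy to find. In the third, deciding whether there is an answer set is NP-hard. In between, a program may have exponentially many answer sets or none, and brave reasoning is NP-hard, but existence is decidable in polynomial time.

The middle case has the following explanation. Answer sets are found among certain maximal sets of rules, and an exchange operation leads from any of these candidates to all others. A candidate can fail only because of a loop or a one-way edge in the skeleton. If each such edge can spoil only polynomially many candidates, a traversal soon finds an answer set or runs out of candidates. Otherwise, the skeleton has room for many independent choices and a constraint, and support can connect these into a propositional formula.

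Section 2 fixes notation, and Section 3 introduces the graph parameters. Section 4 develops the operational characterization and the algorithm. Section 5 supplies the lower bounds and the classification. Section 6 determines how fast the number of answer sets can grow in each class. Related work is discussed in Section 7, and Section 8 concludes. Appendix A contains an auxiliary bound, and Appendix B contains the proofs.

## 2 Definitions and notation

A *program* $\Pi$ is a finite nonempty set of propositional rules
$$p_0\leftarrow p_1,\dots,p_k,\ \mathit{not}\ p_{k+1},\dots,\mathit{not}\ p_l .$$
For such a rule $r$, we write $\mathit{head}(r)=p_0$, $\mathit{body}^+(r)=\{p_1,\dots,p_k\}$, and $\mathit{body}^-(r)=\{p_{k+1},\dots,p_l\}$. The number of atom occurrences in $\Pi$ is $\|\Pi\|$. A set $X$ of atoms is an *answer set* if it is the least model of the reduct
$$\Pi^X=\{\mathit{head}(r)\leftarrow \mathit{body}^+(r)\mid r\in\Pi,\ \mathit{body}^-(r)\cap X=\emptyset\}.$$

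The *rule dependency graph* (RDG) of $\Pi$ is $(\Pi,E_0,E_1)$, where
$$E_0=\{(r,r')\mid \mathit{head}(r)\in \mathit{body}^+(r')\},\qquad E_1=\{(r,r')\mid \mathit{head}(r)\in \mathit{body}^-(r')\}.$$
A total coloring marks each rule as applied ($\oplus$) or not applied ($\ominus$). We identify it with its set $P$ of applied rules. The set $P$ is *admissible* if, for some answer set $X$, it consists of the rules $r$ with $\mathit{body}^+(r)\subseteq X$ and $\mathit{body}^-(r)\cap X=\emptyset$. The map $P\mapsto \mathit{head}(P)$ is a bijection from admissible sets to answer sets.

A rule $r$ is *supported by* $P$ if $\mathit{body}^+(r)\subseteq \mathit{head}(P)$. It is *blocked by* $P$ if $(r',r)\in E_1$ for some $r'\in P$. The set $P$ is *grounded* if it has an enumeration in which each rule is supported by the set of earlier ones. We call this a *grounded enumeration*. Grounded sets are the vertex sets of the support graphs of Konczak et al. The set $P$ is *independent* if $E_1\cap(P\times P)=\emptyset$.

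**Theorem 2.1 (Konczak et al. 2006, Characterization III′).** *A set $P\subseteq\Pi$ is admissible iff it is grounded and independent, and every rule outside $P$ that is supported by $P$ is blocked by $P$.*

Graphs are finite and directed, and they may have loops. A vertex without a loop is *plain*. An edge between distinct vertices is *one-way* if its reverse is absent. Distinct vertices are *adjacent* if an edge joins them in either direction, and $N(v)$ is the set of vertices adjacent to $v$. The subgraph of $G$ induced by $W$ is $G|_W$, and $W$ is independent if $G|_W$ has no edges. For rules, these notions always refer to $(\Pi,E_1)$.

An *induced matching* is a set of disjoint pairs of adjacent plain vertices such that vertices from different pairs are never adjacent. The largest number of pairs in an induced matching of $G$ is $\mu(G)$. A nonempty class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

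We consider *existence* of an answer set, *brave* and *cautious reasoning* (is a given atom in some, respectively every, answer set?), and *counting* of answer sets. Hardness for #P refers to polynomial-time Turing reductions. The *delay* of a listing algorithm is the longest period without an output, including the periods before the first output and after the last.

## 3 Skeletons and defects

**Definition 1.** The *skeleton* of a program $\Pi$ is the graph with edge set $E_1$ whose vertices are the rules incident with a 1-edge. For a class $\mathcal H$ of graphs, $\mathit{LP}(\mathcal H)$ is the class of programs whose skeleton belongs to $\mathcal H$.

Positive bodies play no part in the skeleton. Neither do negation-free rules whose heads are nowhere negated. Membership in $\mathit{LP}(\mathcal H)$ therefore leaves support unrestricted. Hereditary classes are natural here, because an underivable positive body atom disables a rule without changing its 1-edges.

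**Definition 2.** Let $G$ be a graph. A *defect* of $G$ is a loop $(v,v)$, or a one-way edge $(v,u)$ between plain vertices. The *shadow* $W(v,u)$ of a defect $(v,u)$ is the set of plain vertices $w$ such that

1. $(w,v)$ is not an edge, and
2. if $u\ne v$, then $w$ is not adjacent to $u$.

We let $\delta(G)$ be the maximum of $\mu(G|_{W(v,u)})$ over all defects $(v,u)$, and $0$ if there are none.

Clearly, $\delta(G)\le\mu(G)$. We write $\mu(\Pi)$ and $\delta(\Pi)$ for the values on the skeleton of $\Pi$. Vertices incident with no edge affect neither value, so we may take shadows in $(\Pi,E_1)$, and we do so below.

**Example 1.** Consider the program
$$r_1:\ a\leftarrow \mathit{not}\ b\qquad r_2:\ b\leftarrow \mathit{not}\ a\qquad r_3:\ c\leftarrow a,\mathit{not}\ d\qquad r_4:\ d\leftarrow c .$$
Its 1-edges are $(r_1,r_2)$, $(r_2,r_1)$, and $(r_4,r_3)$. The last one is the only defect, and its shadow is $\{r_1,r_2,r_3\}$. We get $\mu=2$ and $\delta=1$.

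**Example 2.** Take the rules $a_i\leftarrow \mathit{not}\ b_i$ and $b_i\leftarrow \mathit{not}\ a_i$ for $1\le i\le k$. Add any number of constraints $z_j\leftarrow\dots,\mathit{not}\ z_j$ whose other literals have the form $\mathit{not}\ a_i$ or $\mathit{not}\ b_i$, such that each constraint mentions all but at most $t$ indices $i$. Then $\mu=k$ and $\delta\le t$. This remains true if we add arbitrary positive bodies and negation-free rules with new heads.

The following graphs are responsible for large values of the two parameters.

**Definition 3.** For $k\ge1$ and $j\in\{0,1,2\}$, we define:

1. $O_k$ consists of $k$ disjoint one-way edges;
2. $T_k$ consists of $k$ disjoint 2-cycles;
3. $L_k^j$ consists of $T_k$ and a vertex $v$ that has a loop and has edges to exactly $j$ vertices of each 2-cycle;
4. $Q_k^j$ is obtained from $L_k^j$ by replacing the loop with an edge from $v$ to a new vertex $u$.

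We call $(O_k)_k$, the three families $(L_k^j)_k$, and the three families $(Q_k^j)_k$ the *critical families*.

**Theorem 3.1.** *Let $\mathcal H$ be a hereditary class. Then:*

1. *$\mu$ is unbounded on $\mathcal H$ iff $\mathcal H$ includes $(O_k)_k$ or $(T_k)_k$;*
2. *$\delta$ is unbounded on $\mathcal H$ iff $\mathcal H$ includes one of the seven critical families.*

*None of the seven families can be omitted from Statement 2.*

## 4 Operational characterization

### 4.1 Saturated sets

The support-driven choice operator $\mathcal D^\oplus$ of Konczak et al. applies one supported rule at a time. We consider the sets that arise when this is continued for as long as independence can be preserved.

**Definition 4.** A set of rules is *coherent* if it is grounded and independent. It is *saturated* if it is an inclusion-maximal coherent set.

**Theorem 4.1.** *Let $\Pi$ be a program. Then:*

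1. *every admissible set is saturated;*
2. *every saturated set that is not admissible is included in the shadow of a defect;*
3. *for every $W\subseteq\Pi$, the number of saturated sets included in $W$ is at most the number of maximal independent subsets of $W$.*

In Example 1, the saturated sets are $\{r_2\}$ and $\{r_1,r_3\}$. The first is admissible. The second supports $r_4$ without blocking it, and it lies in the shadow of $(r_4,r_3)$. Observe that $\{r_2\}$ is not a maximal independent set.

It follows that $\mu$ controls the number of candidates, whereas $\delta$ controls the number of failures.

**Corollary 4.2.** *Let $\Pi$ be a program with $n$ rules. Then $\Pi$ has at most $n^{2\mu(\Pi)}$ saturated sets, and at most $n^{2\delta(\Pi)+2}$ of them are not admissible.*

### 4.2 The exchange operator

A union of grounded sets is grounded. Hence every $W\subseteq\Pi$ has a largest grounded subset, which we denote by $\mathcal G(W)$. For a coherent set $P$, let $\mathcal S(P)$ be a saturated superset of $P$. Any fixed choice is correct, and we use the greedy one described in the proof of Theorem 4.4.

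**Definition 5.** For a saturated set $M$ and a plain rule $r$, define
$$\mathcal E_r(M)=\mathcal S\Big(\mathcal G\big((M\setminus N(r))\cup\{r\}\big)\Big).$$

This operator inserts $r$, removes the rules in conflict with it, discards whatever is not grounded, and saturates again. It is well defined because $(M\setminus N(r))\cup\{r\}$ is independent. In contrast to the operators of Konczak et al., it may revise colors that were assigned earlier.

**Theorem 4.3 (Operational characterization).** *Let $\Pi$ be a program and $M\subseteq\Pi$. Then $M$ is saturated iff there is a sequence $(M^i)_{0\le i\le t}$ such that*

1. *$M^0=\mathcal S(\emptyset)$;*
2. *for each $i<t$, $M^{i+1}=\mathcal E_r(M^i)$ for some plain rule $r$;*
3. *$M^t=M$.*

For instance, applying $\mathcal E_{r_2}$ to $\{r_1,r_3\}$ in Example 1 first gives $\{r_2,r_3\}$. Grounding removes $r_3$ and leaves $\{r_2\}$, which represents the answer set $\{b\}$.

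### 4.3 Listing answer sets

Theorem 4.3 leads to the following algorithm.

1. Put $\mathcal S(\emptyset)$ into a queue and into a dictionary.
2. While the queue is nonempty, remove a set $M$ from it and do the following.
   - If $M$ is admissible, output $\mathit{head}(M)$.
   - For each plain rule $r$, compute $\mathcal E_r(M)$. If this set is not in the dictionary, add it to the queue and to the dictionary.

**Theorem 4.4.** *Let $\Pi$ be a program with $n$ rules. Then the algorithm outputs exactly the answer sets of $\Pi$, each of them once. Its total running time is $O(n^{2\mu(\Pi)+1}\|\Pi\|)$, and its delay is $O(n^{2\delta(\Pi)+3}\|\Pi\|)$.*

In particular, existence is decided within the second bound. The algorithm does not need to know $\mu$ or $\delta$. Its dictionary may become exponentially large if exponentially many answer sets are requested.

## 5 Complexity classification

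### 5.1 Lower bounds

The families of Definition 3 already allow for hard programs with very simple support.

**Theorem 5.1.**

1. *For each critical family, existence is NP-hard for programs with a skeleton in that family. This holds even if $E_0$ is acyclic and every rule has at most one positive body atom.*
2. *For each of $(O_k)_k$ and $(T_k)_k$, brave reasoning is NP-hard, cautious reasoning is coNP-hard, and counting is #P-hard for programs with a skeleton in that family. This holds even if $E_0$ is acyclic.*

Under the exponential time hypothesis, the exponents in Theorem 4.4 also have the right order of growth.

**Theorem 5.2.** *Unless the exponential time hypothesis fails, existence cannot be decided in time $f(k)\|\Pi\|^{o(k)}$ for any computable $f$, whether $k=\mu(\Pi)$ or $k=\delta(\Pi)$.*

### 5.2 Summary

Combining Theorems 3.1, 4.4, and 5.1 gives our main result.

**Theorem 5.3 (Trichotomy).** *Let $\mathcal H$ be a hereditary class. Then exactly one row of the following table applies to $\mathcal H$, and it describes the complexity of the problems on $\mathit{LP}(\mathcal H)$.*

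| Condition on $\mathcal H$ | Existence | Listing | Brave / cautious | Counting |
|---|---|---|---|---|
| $\mu$ bounded | polynomial | polynomial time | polynomial | polynomial |
| $\mu$ unbounded, $\delta$ bounded | polynomial | polynomial delay | NP-hard / coNP-hard | #P-hard |
| $\delta$ unbounded | NP-hard | no polynomial delay unless P = NP | NP-hard / coNP-hard | #P-hard |

*The last row applies iff $\mathcal H$ includes one of the seven critical families.*

The matching upper bounds NP, coNP, and #P hold for all normal programs. All three rows occur. Complete graphs fall under the first, and the hereditary closure of the skeletons in Example 2, for fixed $t$, falls under the second. By Theorem 5.1, the table stays the same if positive recursion is forbidden.

## 6 The number of answer sets

We now ask how many answer sets a skeleton can carry. An *ordered triangle* is a graph on three plain vertices that can be numbered $1,2,3$ so that $(i,j)$ is an edge whenever $i>j$. Further edges are allowed. Let $\tau(G)$ be the largest $k$ such that some induced subgraph of $G$ is a disjoint union of $k$ ordered triangles. Clearly, $\tau(G)\le\mu(G)$.

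**Theorem 6.1.** *Let $\Pi$ be a program whose skeleton $G$ has $m$ vertices. Then $\Pi$ has at most $3^{\tau(G)}\,2^{(m-3\tau(G))/2}$ answer sets. In particular, it has at most $3^{m/3}$.*

For a hereditary class $\mathcal H$, let $a_{\mathcal H}(m)$ be the largest number of answer sets of a program in $\mathit{LP}(\mathcal H)$ whose skeleton has at most $m$ vertices. The number of rules outside the skeleton is not restricted.

**Theorem 6.2.** *Let $\mathcal H$ be a hereditary class. Then*
$$\lim_{m\to\infty}a_{\mathcal H}(m)^{1/m}=\begin{cases}1&\text{if $\mu$ is bounded on $\mathcal H$,}\\ \sqrt2&\text{if $\mu$ is unbounded and $\tau$ is bounded on $\mathcal H$,}\\ \sqrt[3]3&\text{if $\tau$ is unbounded on $\mathcal H$.}\end{cases}$$

The direction of blockage matters here. The class generated by disjoint unions of acyclic triangles has rate $\sqrt[3]3$, although it has no cycle of 1-edges at all. The class generated by disjoint unions of directed 3-cycles has only rate $\sqrt2$.

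## 7 Discussion and related work

The RDG and Theorem 2.1 are taken from Konczak et al. (2006), who attribute the distinction between the two kinds of edges to Papadimitriou and Sideri (1994). The skeleton depends on the program alone. It should not be confused with the blockage graphs of Konczak et al., which depend on a coloring.

For programs without positive bodies, answer sets correspond to kernels of a graph on the rules (Dimopoulos and Torres 1996). Kernels are maximal independent sets. For these programs, the first row of Theorem 5.3 thus follows from the bounds of Balas and Yu (1989) and Alekseev (2007), combined with the listing algorithm of Tsukiyama et al. (1977). Theorem 4.1 extends this argument to arbitrary support. The second row rests on applying the same bounds to the failing candidates only.

Saturation is essentially the forward chaining construction of Marek, Nerode, and Remmel (1999), who show that it reaches every stable model. That symmetric, loop-free conflicts guarantee a solution is familiar from symmetric argumentation frameworks (Coste-Marquis et al. 2005), and normal default theories behave similarly (Reiter 1980). Listing maximal sets by inserting an element and repairing the result goes back to Tsukiyama et al. (1977) and Lawler et al. (1980). Cohen et al. (2008) and Conte et al. (2018) extend it to set systems that are not closed under subsets. The prefix argument in the proof of Theorem 4.3 is the one underlying proximity search (Conte and Uno 2019). We claim no novelty for this technique.

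Small departures from tractable cases are known to cause hardness. Existence is NP-complete with a single odd cycle (Lin and Zhao 2004), and acceptance in argumentation is hard at a distance of one argument from symmetry (Ordyniak and Szeider 2011). Our reductions are likewise variants of the usual encoding of satisfiability. What Theorem 5.3 adds is the exact boundary: any number of defects is harmless for existence, provided that their shadows have no large induced matchings.

Ben-Eliyahu (1996) obtains tractability by bounding the number of negated atoms or of rules with negation. Both numbers are at least $\mu$. On the other hand, a program selecting one of $n\ge2$ atoms by mutual blockage has $\mu=1$, while both numbers equal $n$. Fichte and Szeider (2015) study backdoors and compare many further parameters, and Bliem et al. (2016) study clique-width. Our parameters are incomparable with incidence treewidth and with the number of even cycles. Both are unbounded on the selection programs, whereas the stratified programs $\{a_i\leftarrow,\ b_i\leftarrow \mathit{not}\ a_i\mid i\le k\}$ have $\delta=k-1$. Several of the earlier parameters give fixed-parameter tractability, which Theorem 5.2 excludes for ours under its hypothesis. The trichotomy of Truszczyński (2011) classifies programs by the numbers of atoms in the heads and bodies of rules, and it does not take the interaction between rules into account.

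Cholewiński and Truszczyński (1999) determine the maximum number of answer sets of programs with $n$ rules, which is $\Theta(3^{n/3})$. Theorem 6.1 counts only the rules involved in blockage and identifies the structure needed for this rate. Its undirected counterpart relates maximal independent sets to induced unions of triangles (Kahn and Park 2020; Palmer and Patkós 2023). Two features are particular to programs: directed 3-cycles do not count as triangles, and support lets one-way edges attain the same rate as 2-cycles.

## 8 Conclusion

For hereditary classes of skeletons and unrestricted support, we have determined what blockage alone implies for the complexity of normal programs. The parameter $\mu$ governs reasoning and counting, while $\delta$ governs existence and listing. A single traversal of saturated sets realizes all tractable cases. Together with $\tau$, the parameter $\mu$ also fixes the growth rate of the number of answer sets.

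Two questions remain open. One is to identify the classes on which existence is fixed-parameter tractable in $\delta$. The other is to classify joint restrictions on support and blockage, which includes the kernel problem on hereditary classes as a special case.

## Appendix A Auxiliary results

We use a weak form of the bounds of Balas and Yu (1989) and Alekseev (2007). A proof is included in Appendix B for completeness.

**Theorem A.1.** *Let $n\ge1$, and let $G$ be a graph with at most $n$ vertices and $\mu(G)\le k$. Then $G$ has at most $n^{2k}$ maximal independent sets.*

We also use the splitting theorem of Lifschitz and Turner (1994) in the following form. Suppose that a program is divided into a sequence of blocks such that no head of a block occurs in an earlier block. Then its answer sets are exactly the unions obtained by choosing an answer set for each block in turn, after evaluating the atoms of earlier blocks according to the choices already made.

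## Appendix B Proofs

### B.1 Section 3

**Proof of Theorem 3.1.** In every family, each member is an induced subgraph of the next. Hence $\mathcal H$ includes a family as soon as it contains infinitely many of its members.

*1.* We have $\mu(O_k)=\mu(T_k)=k$. Conversely, an induced matching with $2k$ pairs contains $k$ one-way edges or $k$ 2-cycles. If $\mu$ is unbounded, one of these alternatives occurs for infinitely many $k$.

*2.* We have $\delta(O_k)=k-1$. The shadow of the loop in $L_k^j$ and the shadow of $(v,u)$ in $Q_k^j$ both include $T_k$. So $\delta$ is unbounded on each critical family.

Conversely, let $G\in\mathcal H$ have a defect $(v,u)$ whose shadow contains an induced matching with $4k$ pairs. The vertex $v$ lies outside the shadow and receives no edge from it. If $u\ne v$, then $u$ has no neighbor in the shadow, so it is neither in the matching nor adjacent to it.

Each pair has one of four types: it is a one-way edge, or a 2-cycle receiving exactly $j\in\{0,1,2\}$ edges from $v$. Some $k$ pairs have the same type. In the first case they induce $O_k$. Otherwise, together with $v$ and $u$, they induce $L_k^j$ if $u=v$ and $Q_k^j$ if $u\ne v$. If $\delta$ is unbounded, one of these seven outcomes occurs for infinitely many $k$.

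For the final claim, we show that no member with $k\ge2$ of one critical family is an induced subgraph of a member of another. The graphs $O_k$ have no 2-cycle, so they contain no member of the other families. In the other six families, $v$ is the only vertex at which a loop or a one-way edge starts. This excludes an induced $O_2$. It also forces an induced embedding between these graphs to map $v$ to $v$. Since 2-cycles are mapped to 2-cycles, both the value of $j$ and the presence of the loop must agree. ∎

### B.2 Section 4

We repeatedly use the following observation.

> (∗) If $P\subsetneq P'$ are coherent, then some $r\in P'\setminus P$ is supported by $P$, and $P\cup\{r\}$ is coherent.

Indeed, take the first rule outside $P$ in a grounded enumeration of $P'$.

**Proof of Theorem 4.1.** *1.* An admissible set $P$ is coherent by Theorem 2.1. Suppose that $P\subsetneq P'$ with $P'$ coherent, and take $r$ as in (∗). By Theorem 2.1, $r$ is blocked by $P$. This contradicts the independence of $P'$.

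*2.* Let $M$ be saturated and not admissible. By Theorem 2.1, some $v\notin M$ is supported by $M$ and not blocked by $M$. The set $M\cup\{v\}$ is grounded, so by maximality it is not independent. All rules of $M$ are plain, and none has a 1-edge to $v$.

If $v$ has a loop, this gives $M\subseteq W(v,v)$. Otherwise, $(v,u)\in E_1$ for some $u\in M$. This edge is one-way and joins plain vertices, so it is a defect. No rule of $M$ is adjacent to $u$, and hence $M\subseteq W(v,u)$.

*3.* Let $M\subseteq W$ be saturated. Extend $M$ to a maximal independent subset $I$ of $W$. Then $\mathcal G(I)$ is coherent and includes $M$, so $M=\mathcal G(I)$. Thus $I$ determines $M$. ∎

**Proof of Corollary 4.2.** The first bound follows from Theorem 4.1(3) with $W=\Pi$ and Theorem A.1. In the same way, each shadow includes at most $n^{2\delta(\Pi)}$ saturated sets. There are at most $n^2$ defects, so the second bound follows from Theorem 4.1(2). ∎

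**Proof of Theorem 4.3.** "⇐": All values of $\mathcal S$ are saturated.

"⇒": Fix a grounded enumeration $s_1,\dots,s_h$ of $M$. For a saturated set $M'$, let $\ell(M')$ be the largest $\ell$ with $\{s_1,\dots,s_\ell\}\subseteq M'$. If $\ell(M')=h$, then $M'=M$ by maximality of $M$.

Otherwise, let $\ell=\ell(M')$ and $r=s_{\ell+1}$. Since $M$ is independent, $r$ is plain and none of $s_1,\dots,s_\ell$ belongs to $N(r)$. Hence $\{s_1,\dots,s_{\ell+1}\}$ is a grounded subset of $(M'\setminus N(r))\cup\{r\}$. It is therefore included in $\mathcal E_r(M')$, and $\ell(\mathcal E_r(M'))>\ell(M')$. Starting from $\mathcal S(\emptyset)$, we reach $M$ after at most $h$ such steps. ∎

**Proof of Theorem 4.4.** By Theorem 4.3, the sets removed from the queue are exactly the saturated sets. The dictionary ensures that each is removed once. Correctness follows from Theorem 4.1(1).

We claim that $\mathcal E_r(M)$ is computable in time $O(\|\Pi\|)$. The set $N(r)$ is found by one scan of the program. The set $\mathcal G(W)$ is found by forward chaining within $W$, keeping for each rule the number of its positive body atoms not yet derived (Dowling and Gallier 1984).

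To compute $\mathcal S(P)$, we continue forward chaining from $P$ in the whole program. Each rule outside $P$ is examined once, as soon as it is supported, and is added unless this violates independence. We mark the heads and the negative body atoms of the current set, so this test takes time linear in the length of the rule. A rejected rule cannot be added later, because the current set only grows. By (∗), the final set is saturated. This proves the claim.

Admissibility is tested in time $O(\|\Pi\|)$ by Theorem 2.1. If the dictionary is a binary trie of characteristic vectors, each access takes time $O(n)$. One pass through the loop therefore takes time $O(n\|\Pi\|)$. By Corollary 4.2, there are at most $n^{2\mu(\Pi)}$ passes, and at most $n^{2\delta(\Pi)+2}$ of them produce no output. Both bounds follow. ∎

### B.3 Section 5

**Proof of Theorem 5.1.** For atoms $p,q$ and sets $A,B$ of other atoms, the *choice* $\mathit{Ch}(p,A;q,B)$ has a two-way form
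$$p\leftarrow A,\mathit{not}\ q\qquad q\leftarrow B,\mathit{not}\ p$$
and a one-way form, with new atoms $p',q'$,
$$p\leftarrow A,\mathit{not}\ q'\qquad q'\leftarrow q\qquad q\leftarrow B,\mathit{not}\ p'\qquad p'\leftarrow p .$$
Their skeletons are $T_1$ and $O_2$. Once $A$ and $B$ are evaluated, the two forms have the same answer sets, except that in the second each atom is accompanied by its primed copy. These answer sets are $\{p\}$ and $\{q\}$ if both $A$ and $B$ hold, $\{p\}$ if only $A$ holds, $\{q\}$ if only $B$ holds, and $\emptyset$ otherwise.

Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_s$ and clauses $K_1,\dots,K_t$, where $t\ge1$. We treat its literals as atoms. The program $\Pi_\varphi$ consists of the following blocks, with all choices in the same form:

1. $\mathit{Ch}(x_i,\emptyset;\bar x_i,\emptyset)$ for $i\le s$;
2. $c_i\leftarrow \ell$ for $i\le t$ and each literal $\ell\in K_i$;
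3. $\mathit{Ch}(e_i,\{c_i\};d_i,\emptyset)$ for $i\le t$;
4. $\mathit{bad}\leftarrow d_i$ for $i\le t$.

Its skeleton is $T_{s+t}$ or $O_{2(s+t)}$. By splitting, an answer set is given by a truth assignment and a selection of $e_i$ or $d_i$ for each clause, where $e_i$ is available exactly if $K_i$ is satisfied. Hence the answer sets without $\mathit{bad}$ are those containing all $e_i$, and they are in bijection with the models of $\varphi$.

*Statement 1.* We extend $\Pi_\varphi$ according to the family.

- For $(L_k^j)_k$, use the two-way form. Add $z\leftarrow \mathit{bad},\mathit{not}\ z$, and insert $\mathit{not}\ z$ into exactly $j$ rules of each choice. The skeleton is $L_{s+t}^j$.
- For $(Q_k^j)_k$, use the two-way form. Add $y\leftarrow \mathit{bad},\mathit{not}\ z$ and $z\leftarrow y$, and insert $\mathit{not}\ z$ as before. The skeleton is $Q_{s+t}^j$.
- For $(O_k)_k$, use the one-way form and add only $y\leftarrow \mathit{bad},\mathit{not}\ z$ and $z\leftarrow y$. The skeleton is $O_{2(s+t)+1}$.

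In each case, every derivation of $z$ uses a rule containing $\mathit{not}\ z$. So no answer set contains $z$. If $z\notin X$, the reduct consists of $\Pi_\varphi^X$ and the rules deriving $z$ from $\mathit{bad}$. Its least model equals $X$ iff $X$ is an answer set of $\Pi_\varphi$ without $\mathit{bad}$. Thus the extended program has an answer set iff $\varphi$ is satisfiable. Its 0-edges are acyclic, and each rule has at most one positive body atom.

*Statement 2.* Use the two-way form for $(T_k)_k$ and the one-way form for $(O_k)_k$. The atom $\mathit{bad}$ belongs to all answer sets of $\Pi_\varphi$ iff $\varphi$ is unsatisfiable.

Next, add $\mathit{ok}\leftarrow e_1,\dots,e_t$, which does not change the skeleton. Then $\mathit{ok}$ belongs to some answer set iff $\varphi$ is satisfiable.

Finally, add $\mathit{Ch}(p,\{\mathit{ok}\};q,\{\mathit{ok}\})$ with new atoms $p,q$. The skeleton stays in the same family, and the number of answer sets increases by exactly the number of models of $\varphi$. Two counting queries therefore solve #SAT. The 0-edges remain acyclic throughout. ∎

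**Proof of Theorem 5.2.** Chen et al. (2006) show that, unless the exponential time hypothesis fails, no algorithm decides in time $f(k)h^{o(k)}$ whether an undirected graph $H$ with $h$ vertices has a clique of size $k$.

Given $H$ and $2\le k\le h$, take for each $i\le k$ and each vertex $w$ a rule with head $p_{i,w}$ and body $\{\mathit{not}\ p_{i,w'}\mid w'\ne w\}$. Add $\mathit{bad}\leftarrow p_{i,w},p_{j,w'}$ whenever $i<j$ and $w,w'$ are equal or nonadjacent. Finally, add $z\leftarrow \mathit{bad},\mathit{not}\ z$.

The first rules select exactly one vertex for each $i$, and the others reject precisely the selections that are not $k$-cliques. The program has size $O(h^4)$. Its skeleton is a disjoint union of $k$ complete graphs and one looped vertex, so $\mu=\delta=k$. ∎

**Proof of Theorem 5.3.** The three conditions are exhaustive and mutually exclusive because $\delta\le\mu$. The polynomial entries follow from Theorem 4.4. If $\mu$ is unbounded, Theorems 3.1(1) and 5.1(2) give the hardness of reasoning and counting. If $\delta$ is unbounded, Theorems 3.1(2) and 5.1(1) give the hardness of existence. A listing algorithm with polynomial delay would decide existence in polynomial time. The last sentence of the theorem is Theorem 3.1(2). ∎

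### B.4 Section 6

**Proof of Theorem 6.1.** Put $\gamma=3/2^{3/2}>1$. The claimed bound is $2^{m/2}\gamma^{\tau(G)}$, which increases in both $m$ and $\tau(G)$. Since $\tau(G)\le m/3$, it is at most $3^{m/3}$. We prove the bound by induction on $m$.

Let $V$ be the vertex set of $G$, and let $B=\mathcal G(\Pi\setminus V)$. Rules outside $V$ are never blocked. By Theorem 2.1 and induction along a grounded enumeration of $B$, every admissible set includes $B$.

Suppose first that no rule in $V$ is supported by $B$, as is the case for $m=0$. Then no grounded set meets $V$, since the first rule from $V$ in its enumeration would be supported by $B$. So $B$ is the only possible admissible set, and the bound holds. From now on, fix a rule $r_0\in V$ that is supported by $B$.

By Theorem 2.1, an admissible set disjoint from $Z\subseteq V$ is also admissible for $\Pi\setminus Z$. (If no rule remains, there is just one such set.) The skeleton of $\Pi\setminus Z$ is an induced subgraph of $G$, so $\tau$ does not increase. We say that $Z$ has *gain* $g$ if this skeleton has at most $m-g$ vertices. A rule leaves the skeleton when it is deleted or loses all its 1-edges.

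It suffices to find sets $Z$ such that every admissible set avoids one of them and their gains satisfy $\sum 2^{-g/2}\le1$. We use the first applicable case.

1. *Some $r$ has a loop.* Take $\{r\}$, with gain $1$.
2. *Some $r$ has at least three neighbors.* Take $\{r\}$ and $N(r)$, with gains $1$ and $4$. We have $2^{-1/2}+2^{-2}<1$.
3. *Some $r$ has exactly one neighbor $r'$.* Take $\{r'\}$ and $N(r')$, each with gain $2$.
4. *All vertices have two neighbors, and some component has at least four vertices.* Ignoring directions, this component is a cycle. Let $r_1,r_2,r_3,r_4$ be consecutive on it. An admissible set containing $r_1$ avoids $N(r_1)$. One containing $r_3$ but not $r_1$ avoids $\{r_1,r_2,r_4\}$. All others avoid $\{r_1,r_3\}$. The gains are $3$, $4$, and $3$, and $2\cdot2^{-3/2}+2^{-2}<1$.

If none of these cases applies, every component consists of three pairwise adjacent plain vertices. Let $K$ be the component of $r_0$.

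If $K$ is an ordered triangle, take its three two-element subsets. Each has gain $3$ and also lowers $\tau$ by at least one, because $K$ is a component. The induction closes since $3\cdot2^{-3/2}\gamma^{-1}=1$.

Otherwise, every way of selecting one edge for each pair in $K$ yields a directed cycle. Reversing one edge destroys such a cycle, so $K$ is a directed 3-cycle without further edges. Let $r_1$ be the only rule with a 1-edge to $r_0$. Every admissible set supports $r_0$ and hence contains $r_0$ or $r_1$. Take $N(r_0)$ and $N(r_1)$, each with gain $3$. We have $2\cdot2^{-3/2}<1$. ∎

**Proof of Theorem 6.2.** The graph $(\Pi,E_1)$ has as many maximal independent sets as the skeleton. If $\mu\le k$ on $\mathcal H$, Theorems 4.1 and A.1 thus give $a_{\mathcal H}(m)\le m^{2k}$ for $m\ge1$. Negation-free programs show that $a_{\mathcal H}(m)\ge1$. This settles the first case. The upper bounds in the other cases follow from Theorem 6.1.

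For the lower bounds, let $q=2$ in the second case and $q=3$ in the third. For every positive multiple $k$ of $q$, the class contains a disjoint union of graphs $H_1,\dots,H_k$, each on plain vertices $1,\dots,q$ and with all edges $(i,j)$ for $i>j$. Let $F$ be the set of vectors in $\{1,\dots,q\}^k$ that take each value exactly $k/q$ times. Consider the program with the rules
$$r_{c,i}:\quad p_{c,i}\leftarrow g_{c,i},\ \{\mathit{not}\ p_{c,j}\mid (j,i)\text{ is an edge of }H_c\}\qquad(c\le k,\ i\le q),$$
$$s_{c,y}:\quad g_{c,y_c}\leftarrow\{p_{d,y_d}\mid y_d<y_c\}\qquad(c\le k,\ y\in F).$$
Its skeleton is the given disjoint union.

For $x\in F$, let $P_x$ consist of the rules $r_{c,x_c}$ for $c\le k$ and of all rules $s_{c,y}$ that they support. This set is independent. It is also grounded: for $i=1,\dots,q$ in turn, list $s_{c,x}$ and then $r_{c,i}$ for each $c$ with $x_c=i$, and list the remaining rules at the end.

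A rule outside $P_x$ that is supported by $P_x$ must be some $r_{c,i}$ with $i\ne x_c$ and $g_{c,i}\in \mathit{head}(P_x)$. Then there is $y\in F$ such that $y_c=i$ and $x_d=y_d$ whenever $y_d<i$. Both $x$ and $y$ have exactly $(i-1)k/q$ entries below $i$, so these entries occupy the same positions. Position $c$ is not among them. Hence $x_c>i$, and $r_{c,x_c}$ blocks $r_{c,i}$. By Theorem 2.1, $P_x$ is admissible.

The sets $P_x$ are distinct. The number $|F|$ is the largest of at most $(k+1)^q$ multinomial coefficients with sum $q^k$, so $|F|\ge q^k/(k+1)^q$. Choosing $k$ as the largest multiple of $q$ with $qk\le m$, we obtain $\liminf_m a_{\mathcal H}(m)^{1/m}\ge q^{1/q}$. ∎

### B.5 Appendix A

**Proof of Theorem A.1.** We may delete all looped vertices. We use induction on $k$. For $k=0$ there are no edges, and there is one maximal independent set.

Let $k\ge1$. Order the vertices as $v_1,\dots,v_h$ and put $V_j=\{v_1,\dots,v_j\}$. For a maximal independent set $I$, call $j$ *good* if $I\cap V_j$ is a maximal independent subset of $V_j$. The indices $0$ and $h$ are good. If $j+1$ is good, then $v_{j+1}\in I$ iff $v_{j+1}$ has no neighbor in $I\cap V_j$. In particular, at most one $I$ has only good indices.

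For any other $I$, let $j$ be the largest index that is not good. Some $u\in V_j\setminus I$ has no neighbor in $I\cap V_j$. Since $j+1$ is good, $v=v_{j+1}$ belongs to $I$ and is adjacent to $u$.

Let $W=V_j\setminus(N(u)\cup N(v))$, and note that $u\notin W$. Then $\mu(G|_W)\le k-1$, because the pair $\{u,v\}$ extends every induced matching in $W$. Moreover, $I\cap V_j$ is a maximal independent subset of $W$. It is included in $W$, and every vertex of $W\setminus I$ has a neighbor in $I\cap V_{j+1}$, which cannot be $v$.

The pair $\{u,v\}$ determines $j$ and $W$. Together with $I\cap V_j$ it determines $I$, since all later indices are good. The number of maximal independent sets is therefore at most $1+\binom n2 n^{2k-2}\le n^{2k}$. ∎

## References

Alekseev, V. E. 2007. An upper bound for the number of maximal independent sets in a graph. *Discrete Mathematics and Applications* 17, 355–359.

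Balas, E. and Yu, C. S. 1989. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19, 247–253.

Ben-Eliyahu, R. 1996. A hierarchy of tractable subsets for computing stable models. *Journal of Artificial Intelligence Research* 5, 27–52.

Bliem, B., Ordyniak, S., and Woltran, S. 2016. Clique-width and directed width measures for answer-set programming. In *Proc. ECAI*. arXiv:1606.09449.

Chen, J., Huang, X., Kanj, I. A., and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 1346–1367.

Cholewiński, P. and Truszczyński, M. 1999. Extremal problems in logic programming and stable model computation. *Journal of Logic Programming* 38, 219–242.

Cohen, S., Kimelfeld, B., and Sagiv, Y. 2008. Generating all maximal induced subgraphs for hereditary and connected-hereditary graph properties. *Journal of Computer and System Sciences* 74, 1147–1159.

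Conte, A., Grossi, R., Marino, A., and Versari, L. 2018. Listing maximal subgraphs in strongly accessible set systems. arXiv:1803.03659.

Conte, A. and Uno, T. 2019. New polynomial delay bounds for maximal subgraph enumeration by proximity search. In *Proc. STOC*.

Coste-Marquis, S., Devred, C., and Marquis, P. 2005. Symmetric argumentation frameworks. In *Proc. ECSQARU*.

Dimopoulos, Y. and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 209–244.

Dowling, W. F. and Gallier, J. H. 1984. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1, 267–284.

Fichte, J. K. and Szeider, S. 2015. Backdoors to tractable answer set programming. *Artificial Intelligence* 220, 64–103.

Kahn, J. and Park, J. 2020. Stability for maximal independent sets. *Electronic Journal of Combinatorics* 27, P1.59.

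Konczak, K., Linke, T., and Schaub, T. 2006. Graphs and colorings for answer set programming. *Theory and Practice of Logic Programming* 6, 61–106. arXiv:cs/0502082.

Lawler, E. L., Lenstra, J. K., and Rinnooy Kan, A. H. G. 1980. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing* 9, 558–565.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP*.

Lin, F. and Zhao, X. 2004. On odd and even cycles in normal logic programs. In *Proc. AAAI*.

Marek, V. W., Nerode, A., and Remmel, J. B. 1999. Logic programs, well-orderings, and forward chaining. *Annals of Pure and Applied Logic* 96, 231–276.

Ordyniak, S. and Szeider, S. 2011. Augmenting tractable fragments of abstract argumentation. In *Proc. IJCAI*. arXiv:1104.2842.

Palmer, C. and Patkós, B. 2023. On the number of maximal independent sets: From Moon–Moser to Hujter–Tuza. *Journal of Graph Theory* 104.

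Papadimitriou, C. H. and Sideri, M. 1994. Default theories that always have extensions. *Artificial Intelligence* 69, 347–357.

Reiter, R. 1980. A logic for default reasoning. *Artificial Intelligence* 13, 81–132.

Truszczyński, M. 2011. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *Theory and Practice of Logic Programming* 11, 881–904.

Tsukiyama, S., Ide, M., Ariyoshi, H., and Shirakawa, I. 1977. A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing* 6, 505–517.
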